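# A Direct Proof of Asymptotic Optimality for One- and Two-Sample Tests on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Grootveld, Chen and Gandikota showed that, on a fixed finite alphabet, comparing the relative entropy between two empirical distributions with a suitable vanishing threshold gives a two-sample test with the optimal type II error exponent. The type I constraint is asymptotic and is imposed at each null distribution separately. We give a short proof of this theorem, of its converse, and of the exponential strong converse. Achievability follows from one factorization of the likelihood, and both converses follow from one application of Hölder's inequality. The proof uses no counting of types, no large deviation theorem, no continuity property of relative entropy, and no compactness argument. It covers arbitrary supports and unequal sample sizes. A short proof for Hoeffding's one-sample test is included.

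## 1 Introduction

This paper concerns the hypotheses

$$H_0: Q=P,\qquad H_1: Q\neq P \tag{1}$$

for distributions on a finite alphabet. In the one-sample problem, $P$ is known and $Q$ is observed through an i.i.d. sample. In the two-sample problem, each of the two distributions is observed only through its own sample.

Hoeffding [2] solved the one-sample problem by thresholding the relative entropy from the empirical distribution to $P$. For two samples, optimal finite-alphabet tests go back to Gutman [3] and Shayevitz [4], the latter of whom obtained a Rényi divergence as the exponent; see also Unnikrishnan [5]. Zhu, Chen, Chen and Yang [6] found the optimal fixed-level exponent on more general spaces by extending Sanov's theorem to two samples. Harsha, Ravi and Koch [7] treated a large class of divergence tests with equal sample sizes, including second-order terms for invariant divergences.

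Grootveld, Chen and Gandikota [1] proved that the direct two-sample analogue of Hoeffding's test is optimal, and they gave a strong converse with an explicit rate. Their achievability proof combines the method of types with a continuity bound for relative entropy from [9]. Their converse constructs a convergent sequence of accepted types. Their strong converse bounds a constrained minimization through the Gibbs variational principle. The shortest earlier argument we know is that of Ramdas [8, Appendix E.2], for a related test. It obtains achievability from the type bound and compactness. It obtains the converse from a change of measure and the law of large numbers, which does not give a strong converse rate.

These achievability proofs first reduce the error probability to a minimization of relative entropies, and then study the limit of that minimization. We need neither step. The likelihood of the two samples factors into a product that treats all observations alike and a correction that depends only on the difference of the empirical distributions. The correction is subexponential when the test accepts, and the product can be summed exactly. For the converses, Hölder's inequality produces the rate formula of [1] directly.

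The theorems below are those of [1], with slightly wider ranges of parameters. The contribution is the proof, whose techniques are classical. The factorization is a form of Chernoff's exponential tilting [10] with a clipped likelihood ratio; see [11] for large deviations in the comparison of two sample means. The Hölder step is the Rényi-divergence method for strong converses [12, 13, 14], of which [15] gives a recent finite-sample treatment. The one-sample argument adapts the typical-set proof of the Chernoff–Stein lemma [16, Section 11.8]. None of these works is needed to check the proofs. The only results assumed are elementary calculus and the inequalities of Markov, Chebyshev and Hölder.

## 2 Problem Formulation

### 2.1 Notation and Preliminaries

Let $\mathcal P^d$ be the set of distributions on $[d]=\{1,\dots,d\}$, with $d$ fixed. The entries of $P$ are $p_i$, its smallest positive entry is $p_{\min}$, and $P^n$ is its $n$-fold product. We write $P\ll Q$ if $\operatorname{supp}P\subseteq\operatorname{supp}Q$. The relative entropy is

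$$D(P\|Q)=\sum_{i:\,p_i>0}p_i\log\frac{p_i}{q_i}$$

if $P\ll Q$, and $+\infty$ otherwise. Logarithms are natural, and $-\log 0=+\infty$. To recover the base-2 statements of [1], divide all divergences, thresholds and exponents by $\ln 2$.

For a pair $P,Q$, define

$$S=\operatorname{supp}P\cap\operatorname{supp}Q,\qquad Z(\theta)=\sum_{i\in S}p_i^{\theta}q_i^{1-\theta},\qquad \psi(\theta)=\log Z(\theta).$$

If $S\ne\emptyset$, then $\psi$ is smooth on all of $\mathbb R$. For $0<\theta<1$, the Rényi divergence is $D_\theta(P\|Q)=-\psi(\theta)/(1-\theta)$.

A test is a function $T$ from the observations to $[0,1]$, giving the probability of accepting $H_0$. It may be randomized, and it need not be a function of the empirical distributions.

### 2.2 One-Sample Problem

Here $P$ is known, and $X^n$ is i.i.d. from $Q$ with empirical distribution $\hat Q_{X^n}$. Given a threshold $c_n>0$, Hoeffding's test is

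$$\text{accept }H_0\iff D(\hat Q_{X^n}\|P)\le c_n. \tag{2}$$

Its type I error $\alpha_n$ is the probability of rejection when $Q=P$. Its type II error $\beta_n$ is the probability of acceptance under a given $Q\neq P$.

### 2.3 Two-Sample Problem

Here $X^n$ and $Y^m$ are independent i.i.d. samples from $P$ and $Q$, with empirical distributions $\hat P_{X^n}$ and $\hat Q_{Y^m}$. Put

$$N=n+m,\qquad t=n/N.$$

As in [1], limits are taken along any sequence of sample sizes with $n\ge m\to\infty$ and $t\to w\in[\frac12,1]$. For a test $T$, let $\alpha_F(T)$ be the probability of rejection when both samples come from $F$. Let $\beta_{P,Q}(T)$ be the probability of acceptance under $(P,Q)$.

For $S\ne\emptyset$, the optimal exponent found in [1, 6] is

$$E^*=\min_{F\in\mathcal P^d:\ \operatorname{supp}F\subseteq S}\ \bigl\{wD(F\|P)+(1-w)D(F\|Q)\bigr\}. \tag{3}$$

Its value and its unique minimizer $F^*$ are known [4], [17, Theorem 30], and are verified in Appendix C.3:

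$$E^*=-\psi(w),\qquad f_i^*=\frac{p_i^wq_i^{1-w}}{Z(w)}\quad(i\in S). \tag{4}$$

For $w<1$, the support restriction in (3) excludes only infinite values, and $E^*=(1-w)D_w(P\|Q)$.

For $w=1$, the restriction amounts to reading $0\cdot\infty$ as $\infty$, and $E^*=-\log P(S)$. This convention affects the minimum only when $P\not\ll Q$, and it is then forced. The other reading gives the value $0$, which Theorem 2 below exceeds, so the converse would be false.

## 3 Results

### 3.1 One Sample Test

Every sequence accepted by (2) has a normalized log-likelihood ratio close to $D(P\|Q)$. This bounds the type II error from both sides at once.

**Theorem 1.** *Suppose $c_n\to0$ and $nc_n\to\infty$. Then the test (2) has $\alpha_n\to0$. If $D(P\|Q)=\infty$, then $\beta_n=0$ for all large $n$. Otherwise,*

$$\lim_{n\to\infty}-\frac1n\log\beta_n=D(P\|Q).$$

This contains [1, Theorem 3], where $c_n=\Theta(\log n/n)$. The proof is in Appendix B.

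### 3.2 Two Sample Test

Given a threshold $c_m>0$, let $T^{\mathrm{KL}}_{n,m}$ be the test

$$\text{accept }H_0\iff D(\hat P_{X^n}\|\hat Q_{Y^m})\le c_m. \tag{5}$$

The idea of the proof is easiest to see when $P$ and $Q$ have full support. If the sequences $x,y$ have empirical distributions $A,B$, then

$$P^n(x)Q^m(y)=\prod_i\bigl(p_i^tq_i^{1-t}\bigr)^{na_i+mb_i}\cdot\prod_i\Bigl(\frac{p_i}{q_i}\Bigr)^{Nt(1-t)(a_i-b_i)}.$$

The first product sums to $Z(t)^N$ over all $(x,y)$. The second is $e^{o(N)}$ on the acceptance region, where $A-B$ is small. Hence the type II error is at most $Z(t)^Ne^{o(N)}$. To allow zero probabilities, we raise the small entries of $P$ and $Q$ before factoring.

**Theorem 2 (Achievability).** *Suppose $c_m\to0$ and $mc_m\to\infty$. For all $P,Q\in\mathcal P^d$:*

1. *$\alpha_P(T^{\mathrm{KL}}_{n,m})\to0$.*
2. *If $S=\emptyset$, then $\beta_{P,Q}(T^{\mathrm{KL}}_{n,m})=0$ for all $n,m$.*
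3. *If $S\ne\emptyset$, then*
$$\liminf-\frac1N\log\beta_{P,Q}(T^{\mathrm{KL}}_{n,m})\ge E^*.$$

*The same holds if the statistic in (5) is replaced by $D(\hat Q_{Y^m}\|\hat P_{X^n})$, or by the smaller of the two.*

This contains [1, Theorem 4], for each of the thresholds $c_m=\Theta(m^{-1/2})$ and $c_m=m^{-1+\gamma}$, $0<\gamma<1$, allowed there. The proof is in Appendix C.

No test that meets the type I constraint has a larger exponent.

**Theorem 3 (Converse).** *Let $\varepsilon\in(0,1)$, and let the tests $T_{n,m}$ satisfy $\limsup\alpha_F(T_{n,m})\le\varepsilon$ for every $F\in\mathcal P^d$. Then, for all $P\ne Q$ with $S\neq\emptyset$,*

$$\limsup-\frac1N\log\beta_{P,Q}(T_{n,m})\le E^*.$$

This is [1, Theorem 5], and the proof is in Appendix D. By Theorems 2 and 3, the exponent of the test (5) exists and equals $E^*$ whenever $P\ne Q$ and $S\ne\emptyset$.

To state the strong converse, define for $0\le s<1$

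$$G(s)=(1-s)\left[\psi(w)-w\,\psi\Bigl(\frac{w-s}{1-s}\Bigr)-(1-w)\,\psi\Bigl(\frac{w}{1-s}\Bigr)\right]. \tag{6}$$

**Theorem 4 (Strong Converse).** *Let $P\neq Q$ with $S\ne\emptyset$. Suppose that, for some $\delta>0$, the tests $T_{n,m}$ satisfy*

$$\liminf-\frac1N\log\beta_{P,Q}(T_{n,m})\ge E^*+\delta.$$

*Then*

$$\liminf-\frac1N\log\bigl(1-\alpha_{F^*}(T_{n,m})\bigr)\ \ge\ \sup_{0\le s<1}\{s\delta+G(s)\}\ >\ 0.$$

*In particular, $\alpha_{F^*}(T_{n,m})\to1$ exponentially fast.*

The proof is in Appendix E. This contains [1, Theorem 6 and Corollary 1], where $\delta$ in the bound is replaced by any $\eta\in(0,\delta)$ and the supremum is restricted to $s<1-w$. In that range all arguments of $\psi$ lie in $(0,1)$, so our sum over $S$ agrees with the sum over $[d]$ used in [1].

## 4 Conclusion

On a fixed finite alphabet, the optimality of the two-sample relative entropy test reduces to a variance computation and two finite-sample inequalities, Lemmas 2 and 3 below. The first bounds the probability that the two empirical distributions are close. The second relates the two errors of an arbitrary test, and gives both the converse and the strong converse rate. In each, the Rényi exponent appears as the total mass of a product measure. The minimization (3) is used only to match the form of the statements in [1].

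## Appendix A: Preparatory Results

We use two textbook bounds: a weak form of Pinsker's inequality and the $\chi^2$ bound. Their proofs are included for completeness.

**Lemma 1.** *If $A,B\in\mathcal P^d$ and $A\ll B$, then*

$$\frac14\|A-B\|_1^2\le D(A\|B)\le\sum_{i:\,b_i>0}\frac{(a_i-b_i)^2}{b_i}.$$

*Proof.* Apply $\log z\le z-1$ to the terms with $a_i>0$. Taking $z=a_i/b_i$ gives $D(A\|B)\le\sum_{b_i>0}a_i^2/b_i-1$, which is the upper bound. Taking $z=\sqrt{b_i/a_i}$ gives

$$D(A\|B)\ge2-2\sum_i\sqrt{a_ib_i}=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2.$$

By Cauchy–Schwarz, $\|A-B\|_1^2$ is at most the last sum times $\sum_i(\sqrt{a_i}+\sqrt{b_i})^2$, and this second factor is at most $4$. ∎

## Appendix B: Proof of Theorem 1

Write $A=\hat Q_{X^n}$.

### B.1 Type I Error

Under $H_0$ we have $A\ll P$ almost surely and $\mathbb E(a_i-p_i)^2\le p_i/n$. Lemma 1 gives $\mathbb E\,D(A\|P)\le d/n$. By Markov's inequality, $\alpha_n\le d/(nc_n)\to0$.

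### B.2 Type II Error

An accepted sequence $x$ has $A\ll P$, and $\|A-P\|_1\le2\sqrt{c_n}$ by Lemma 1.

If $D(P\|Q)=\infty$, choose $k$ with $p_k>0=q_k$. Under $Q$ we have $a_k=0$ almost surely, so $\beta_n=0$ once $2\sqrt{c_n}<p_k$.

Otherwise, let $\ell_i=\log(p_i/q_i)$ on $\operatorname{supp}P$, and let $L=\max_i|\ell_i|$. Every accepted $x$ satisfies

$$\left|\frac1n\log\frac{P^n(x)}{Q^n(x)}-D(P\|Q)\right|=\Bigl|\sum_{i:\,p_i>0}(a_i-p_i)\ell_i\Bigr|\le2L\sqrt{c_n}.$$

Summing $Q^n(x)$ over accepted $x$ gives $\beta_n=(1-\alpha_n)\,e^{-nD(P\|Q)+O(n\sqrt{c_n})}$. The claim follows because $\alpha_n\to0$ and $c_n\to0$. ∎

## Appendix C: Proof of Theorem 2

Write $A=\hat P_{X^n}$ and $B=\hat Q_{Y^m}$.

### C.1 Type I Error

Let both samples come from $P$, so that $A,B\ll P$ almost surely. Set

$$V=\sum_{i:\,p_i>0}\frac{(a_i-b_i)^2}{p_i}.$$

Since $\mathbb E(a_i-b_i)^2=p_i(1-p_i)(\frac1n+\frac1m)$, we have $\mathbb EV\le2d/m$. If $b_i\ge p_i/2$ for all $i$, then $A\ll B$, and Lemma 1 gives $D(A\|B)\le2V$. The inequalities of Chebyshev and Markov now give

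$$\alpha_P(T^{\mathrm{KL}}_{n,m})\le\sum_{i:\,p_i>0}\mathbb P\Bigl[b_i<\frac{p_i}2\Bigr]+\mathbb P[2V>c_m]\le\frac{4d}{m\,p_{\min}}+\frac{4d}{m\,c_m}\longrightarrow0.$$

Exchanging $A$ and $B$ gives the same bound for the reversed statistic, since $n\ge m$. Taking the smaller of the two statistics can only reduce the type I error.

### C.2 Type II Error

If $S=\emptyset$, then $A$ and $B$ have disjoint supports almost surely. Both relative entropies are then infinite, and the test rejects. The case $S\neq\emptyset$ rests on the following bound.

**Lemma 2.** *For all $P,Q\in\mathcal P^d$, all $n,m\ge1$ and all $r\in(0,1]$, the probability under $(P,Q)$ that $\|A-B\|_1\le r$ is at most*

$$\bigl[r^{-r}\,(Z(t)+dr)\bigr]^N.$$

*Proof.* Define

$$u_i=\max\{p_i,\,r^{1/t}\},\qquad v_i=\max\{q_i,\,r^{1/(1-t)}\},$$

$$g_i=u_i^tv_i^{1-t},\qquad h_i=(u_i/v_i)^{t(1-t)}.$$

Both $u_i^t$ and $v_i^{1-t}$ lie in $[r,1]$, which has two consequences.

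- The ratio $h_i=(u_i^t)^{1-t}/(v_i^{1-t})^t$ lies in $[r,1/r]$.
- Either $(u_i,v_i)=(p_i,q_i)$, or one factor of $g_i$ equals $r$ and so $g_i\le r$. Hence $\sum_ig_i\le Z(t)+dr$.

Now $u_i=g_ih_i^{N/n}$ and $v_i=g_ih_i^{-N/m}$. For sequences $x,y$ whose empirical distributions satisfy $\|A-B\|_1\le r$, it follows that

$$P^n(x)Q^m(y)\le\prod_iu_i^{na_i}v_i^{mb_i}=\prod_ih_i^{N(a_i-b_i)}\prod_ig_i^{na_i+mb_i}\le r^{-Nr}\prod_{j=1}^ng_{x_j}\prod_{k=1}^mg_{y_k}.$$

The sum of the right side over all $(x,y)\in[d]^n\times[d]^m$ is $r^{-Nr}(\sum_ig_i)^N$. ∎

Take $r=2\sqrt{c_m}$, which is at most $1$ for large $m$. By Lemma 1, each of the three tests in Theorem 2 accepts only if $\|A-B\|_1\le r$. Lemma 2 therefore gives

$$-\frac1N\log\beta_{P,Q}\ \ge\ r\log r-\log\bigl(Z(t)+dr\bigr)\ \longrightarrow\ -\log Z(w)=E^*,$$

since $r\to0$ and $t\to w$. This proves Theorem 2. ∎

### C.3 Optimal F

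Let $F^*$ be the distribution given by the formula in (4). For every $F$ supported in $S$,

$$wD(F\|P)+(1-w)D(F\|Q)=\sum_{i:\,f_i>0}f_i\log\frac{f_i}{p_i^wq_i^{1-w}}=D(F\|F^*)-\psi(w).$$

By Lemma 1, $D(F\|F^*)$ is positive unless $F=F^*$, in which case it is zero. This verifies (4).

## Appendix D: Proof of Theorem 3

For $s\in(0,1)$, put $w_-=\frac{w-s}{1-s}$ and $w_+=\frac{w}{1-s}$.

**Lemma 3.** *If $S\ne\emptyset$, then for all $n,m\ge1$, every test $T$ and every $s\in(0,1)$,*

$$Z(w)^N\bigl(1-\alpha_{F^*}(T)\bigr)\le\beta_{P,Q}(T)^s\,\bigl[Z(w_-)^nZ(w_+)^m\bigr]^{1-s}.$$

*Proof.* For $i\in S$, comparing exponents shows that

$$Z(w)f_i^*=p_i^wq_i^{1-w}=p_i^s\bigl(p_i^{w_-}q_i^{1-w_-}\bigr)^{1-s}=q_i^s\bigl(p_i^{w_+}q_i^{1-w_+}\bigr)^{1-s}.$$

Use the factorization with $w_-$ for each $x_j$ and the one with $w_+$ for each $y_k$. On $S^n\times S^m$, define

$$M(x,y)=\prod_{j=1}^np_{x_j}^{w_-}q_{x_j}^{1-w_-}\prod_{k=1}^mp_{y_k}^{w_+}q_{y_k}^{1-w_+}.$$

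With all sums taken over $S^n\times S^m$, the bound $T\le T^s$ and Hölder's inequality give

$$Z(w)^N\bigl(1-\alpha_{F^*}(T)\bigr)=\sum T\,(P^nQ^m)^sM^{1-s}\le\Bigl(\sum T\,P^nQ^m\Bigr)^s\Bigl(\sum M\Bigr)^{1-s}.$$

The first sum on the right is at most $\beta_{P,Q}(T)$. The second equals $Z(w_-)^nZ(w_+)^m$. ∎

Take logarithms in Lemma 3, and use $t\to w$, $E^*=-\psi(w)$ and the definition (6). For each fixed $s\in(0,1)$ and any sequence of tests, we obtain

$$-\frac1N\log\bigl(1-\alpha_{F^*}(T_{n,m})\bigr)\ \ge\ s\Bigl(-\frac1N\log\beta_{P,Q}(T_{n,m})-E^*\Bigr)+G(s)+o(1). \tag{7}$$

We also have $w_\pm-w=O(s)$ and $w\,w_-+(1-w)\,w_+=w$. When $\psi$ is expanded about $w$ in (6), the constant and linear terms therefore cancel, and

$$G(s)=O(s^2)\qquad\text{as }s\downarrow0. \tag{8}$$

Under the hypothesis of Theorem 3, the left side of (7) tends to $0$. Hence

$$\limsup-\frac1N\log\beta_{P,Q}(T_{n,m})\le E^*-\frac{G(s)}s.$$

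Letting $s\downarrow0$ and using (8) proves Theorem 3. ∎

## Appendix E: Proof of Theorem 4

Under the hypothesis of Theorem 4, inequality (7) gives

$$\liminf-\frac1N\log\bigl(1-\alpha_{F^*}(T_{n,m})\bigr)\ge s\delta+G(s)$$

for every $s\in(0,1)$. The same bound is trivial for $s=0$, because $G(0)=0$. By (8), the right side is positive for all sufficiently small $s>0$. Taking the supremum over $s$ completes the proof. ∎
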